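# ON OMITTING THE HORIZON TERM FROM THE HAMILTON-JACOBI-BELLMAN EQUATION

Claude

*Autonomous unpublished manuscript*

For autonomous free-time Bolza problems with unbounded velocities, we ask whether the subgradients of the value function at an interior point that has an optimal trajectory satisfy the usual Hamilton-Jacobi-Bellman (HJB) equation, with no "horizon" term. They do if the extended orientor field is closed-valued and Hausdorff Lipschitz near the point. For every non-Lipschitz concave modulus of continuity we construct a planar counterexample. For $\beta$-Hölder data, $0<\beta<1$, and subgradients of order $1+\alpha$, $0<\alpha\le1$, the equation holds for all planar problems if and only if $\sqrt\alpha+\sqrt\beta>1$. In dimension at least five it can fail for all such $\alpha$ and $\beta$.

2020 Mathematics Subject Classification: 49L20, 49J52, 34A60, 49K21.

**1. Introduction.** This paper concerns the limits of a result of Mirică [11] on the value function $W$ of a Bolza problem that satisfies no growth condition. According to [11, Corollary 6.3(iv)], if the data are Hausdorff Lipschitz near a point $y$ that has an optimal trajectory, then every subgradient $p$ of $W$ at $y$ satisfies
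$$\min\{H(y,p),H^\infty(y,p)\}=0. \tag{1.1}$$
Here $H$ is the Hamiltonian, and the horizon Hamiltonian $H^\infty$ accounts for the unbounded directions of the velocity set. We ask when (1.1) can be improved to
$$H(y,p)=0. \tag{1.2}$$

Equations of the form (1.2) are known under growth conditions that make $H$ finite (see, e.g., [1, 2, 6, 8, 12]). Without such conditions the Hamiltonian may be discontinuous (see [13]), and an optimal trajectory may start with infinite speed. Relation (1.2) is nevertheless asserted in [11, Corollary 6.3(iii)] for merely Hausdorff continuous data.

We show, first, that this assertion needs an additional hypothesis, and we find the weakest modulus of continuity that suffices. For Lipschitz data, (1.2) holds with no assumption on growth, on convexity, or on $W$. For every non-Lipschitz concave modulus it can fail, already in the plane and at a point where $W$ is differentiable.

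Secondly, we examine whether a better subgradient can compensate for rougher data. Let the data be $\beta$-Hölder, $0<\beta<1$, and let the remainder in the subgradient inequality be of order $1+\alpha$, $0<\alpha\le1$. In the plane, (1.2) holds for all such problems exactly when $\sqrt\alpha+\sqrt\beta>1$. In dimension at least five there are counterexamples for all $\alpha$ and $\beta$. In dimensions three and four our results are partial (Remark 6.3).

Section 2 fixes the notation. In Section 3 we estimate the effect of replacing parts of an optimal trajectory by faster motions, and in Section 4 we deduce the positive results. Section 5 contains a verification lemma for polygonal trajectories, from which the counterexamples are obtained in Section 6.

**2. Preliminary concepts and results.** We write $B_r(y)$ for an open ball, $B_r:=B_r(0)$, and $|A|$ for the Lebesgue measure of $A\subset\mathbb R$. Let $Y_0\subset\mathbb R^n$ and $Y_1\subset\partial Y_0$ be disjoint. As in [11], $W(y)$ is the infimum of
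$$g(x(t_1))+\int_0^{t_1}g_0(x(t),x'(t))\,dt$$
over all $t_1>0$ and all absolutely continuous (AC) mappings with integrable running cost such that
$$x'(t)\in F(x(t))\ \text{a.e.},\quad x(0)=y,\quad x([0,t_1))\subset Y_0,\quad x(t_1)\in Y_1 .$$
We denote by $\tilde Y_0$ the set of points that have an optimal trajectory, and by $\tilde Y_0^-\subset\tilde Y_0$ the set of intermediate points of optimal trajectories. The extended orientor field and the Hamiltonian are
$$\hat F(x):=\{\hat v=(v,g_0(x,v));\ v\in F(x)\},\qquad H(x,p):=\inf_{(v,v^0)\in\hat F(x)}[\langle p,v\rangle+v^0].$$
The same infimum over the unit recession vectors of $\overline{\rm co}\,\hat F(x)$ defines $H^\infty(x,p)$.

The only property of $W$ that we need is its *monotonicity* [11, Theorem 4.1]: the function $W(x(t))+\int_0^tg_0(x,x')\,ds$ is nondecreasing along every trajectory in $Y_0$, and constant along the optimal ones.

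A *modulus* is a continuous, concave, increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. In particular, $\omega(r)/r$ is nonincreasing.

**HYPOTHESIS 2.1.** *There is a ball $B_r(y)\subset Y_0$ on which $\hat F$ has nonempty closed values and the Hausdorff distance between $\hat F(x)$ and $\hat F(x')$ is at most $\omega(|x-x'|)$.*

A vector $p$ is a *subgradient* of $W$ at $y$ if, for small $z$,
$$W(y+z)\ge W(y)+\langle p,z\rangle-\nu(|z|), \tag{2.1}$$
where $\nu\ge0$ is nondecreasing and $\nu(\rho)=o(\rho)$. These are the elements of the set $\underline\partial_KW(y)$ in [11]. The subgradient is *of order $1+\alpha$*, $0<\alpha\le1$, if one may take $\nu(\rho)=M\rho^{1+\alpha}$. Thus order 2 means proximal. Supergradients are defined symmetrically.

We use the following existence theorem (see [5, Section 6] and [7]). If $\Phi(t,\xi)$ has nonempty compact values in a fixed ball, is Lebesgue-Borel measurable, and is lower semicontinuous in $\xi$, then every Cauchy problem for $\xi'\in\Phi(t,\xi)$ has a solution.

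**LEMMA 2.2.** *Assume Hypothesis 2.1. Let $\hat\zeta=(\zeta,\zeta^0)$ be AC on $[0,\tau]$ and let $\eta>0$. Suppose that the closed $\eta\tau$-neighborhood of $\zeta([0,\tau])$ lies in $B_r(y)$ and that, for a.e. $t$,*
$$\operatorname{dist}(\hat\zeta'(t),\hat F(x))<\eta\quad\text{whenever }|x-\zeta(t)|\le\eta\tau .$$
*Then there is an AC mapping $\hat z=(z,z^0)$ with $\hat z(\tau)=\hat\zeta(\tau)$, $\hat z'\in\hat F(z)$, and $|\hat z'-\hat\zeta'|\le\eta$ a.e.*

**PROOF.** Since $B_\eta$ is open, the multifunction $(x,\hat w)\mapsto{\rm Cl}[(\hat F(x)-\hat w)\cap B_\eta]$ is lower semicontinuous where it is nonempty. Let $\Phi(t,\hat\xi)$ be its value at $(\zeta(t)+\pi(\xi),\hat\zeta'(t))$, where $\pi$ is the radial retraction onto $\overline B_{\eta\tau}$. Solve $\hat\xi'\in\Phi(t,\hat\xi)$ backward from $\hat\xi(\tau)=0$. Then $|\hat\xi|\le\eta\tau$, so $\hat z:=\hat\zeta+\hat\xi$ has the required properties. □

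Apply the lemma to $\hat\zeta(t)=(y,0)+(t-\tau)\hat v$ with $\hat v\in\hat F(y)$, use monotonicity and (2.1), and let $\tau\to0$ and then $\eta\to0$. This recovers the following inequality from [11]:
$$H(y,p)\ge0\quad\text{for every subgradient }p\text{ at }y. \tag{2.2}$$

**3. Variations of an optimal trajectory.** Throughout this section, Hypothesis 2.1 holds at $y=0\in\tilde Y_0$, the vector $p$ satisfies (2.1), and (1.2) *fails*. By (2.2), $H(0,p)=2\varepsilon>0$.

Put $c(\hat v):=\langle p,v\rangle+v^0$ and $L:=|(p,1)|$. We call $\int c(\hat z')\,dt$ the *reduced cost* of $\hat z$. Decrease $r$ so that (2.1) holds on $B_r$ and $L\omega(2r)\le\varepsilon/2$. Then $c\ge\varepsilon$ on $\hat F(B_r)$. Moreover, for $\hat v\in\hat F(B_r)$ and $x\in B_r$ there is $\hat w\in\hat F(x)$ with
$$|w-v|\le\tfrac12c(\hat v),\qquad c(\hat w)\le\tfrac32c(\hat v). \tag{3.1}$$

We parameterize an initial arc of an optimal trajectory by its reduced cost $s$. This gives an AC curve $x:[0,T_*]\to B_{r/2}$ with $x(0)=0$. By monotonicity and (2.1), every trajectory $z$ in $B_r$ that ends at $x(T)$ satisfies
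$$\text{reduced cost of }z\ \ge\ T-\nu(|z(0)|). \tag{3.2}$$
Almost every $x'(s)$ belongs to
$$G:=\overline{\rm co}\big(\overline B_1\cup\{v/c(\hat v);\ \hat v\in\hat F(B_r)\}\big).$$
Let $\sigma(w):=\inf\{\lambda>0;\ w\in\lambda G\}$ be the gauge of $G$, and let $R:=\{\sigma=0\}$ be its recession cone.

**LEMMA 3.1.** *Put $C_*:=24L/\varepsilon$. Let $0<T\le T_*$ and $0<D\le r/10$. Suppose that a measurable set $A\subset[0,T]$ and $w\in L^1(A;\mathbb R^n)$ satisfy*
$$\int_A\sigma(w)\le\frac{|A|}4,\qquad\int_A|x'-w|\le D,\qquad C_*T\omega(D)\le|A|\le D .$$
*Then*
$$|A|\le4\,\nu\Big(|A|+\Big|\int_A(x'-w)\Big|\Big). \tag{3.3}$$

**PROOF.** Divide $[0,T]$ into finitely many intervals $I_k=[s_k,s_{k+1}]$ such that $\int_{I_k}|x'|+\int_{A\cap I_k}|w|\le D$. Put $\xi_k:=\int_{A\cap I_k}w$ and choose $\lambda_k>\sigma(\xi_k)$ with $\sum\lambda_k\le|A|/3$. For each $k$ we prescribe two consecutive pieces of motion.

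The first piece uses the extended velocities of the optimal trajectory, in the original time and order, at the instants that correspond to $I_k\setminus A$. Its displacement is $\int_{I_k\setminus A}x'$ and its reduced cost is $|I_k\setminus A|$.

For the second piece, note that $\xi_k/\lambda_k$ is interior to $G$. It is therefore a finite convex combination $\theta_0b+\sum\theta_iv_i/c(\hat v_i)$ with $|b|\le1$. Choose $\hat w_i\in\hat F(x(s_k))$ for $\hat v_i$ as in (3.1), and use $\hat w_i$ during a total time $\lambda_k\theta_i/c(\hat v_i)$. The displacement is within $\lambda_k$ of $\xi_k$, and the reduced cost is at most $3\lambda_k/2$. By alternating the $\hat w_i$ rapidly, we keep this piece within $D/3$ of its chord.

Concatenate all the pieces into a path $\hat\zeta$ on $[0,\tau]$ with $\zeta(\tau)=x(T)$. Its reduced cost is at most $T-|A|/2$, so $\tau\le T/\varepsilon$. Also,
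$$|\zeta(0)|\le\Big|\int_A(x'-w)\Big|+\frac{|A|}3 .$$
The $k$th pair of pieces starts within $4D/3$ of $x(s_k)$ and stays within $5D/3$ of its starting point. Hence, for a.e. $t$, we have $\hat\zeta'(t)\in\hat F(x(s))$ for some $s$ with $|\zeta(t)-x(s)|\le4D$.

For $\eta:=6\omega(D)>\omega(5D)$ we have $L\eta\tau\le|A|/4\le D$. Lemma 2.2 gives a trajectory in $B_r$ that ends at $x(T)$, starts within $|A|/4$ of $\zeta(0)$, and has reduced cost at most $T-|A|/4$. Now (3.2) yields (3.3). □

**COROLLARY 3.2.** *For each $V>0$, the set $\{s;\ \operatorname{dist}(x'(s),R)\le V\}$ has density zero at $s=0$.*

**PROOF.** Let $A$ be the part of this set in $[0,T]$, let $w$ be the projection of $x'$ on $R$, and let $D=(V+1)T$. By Lemma 3.1, either $|A|<C_*T\omega(D)$ or $|A|\le4\nu(2D)$. Both bounds are $o(T)$. □

**4. The HJB equation without the horizon term.** The condition on the exponents in the plane comes from the following lemma on sequences.

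**LEMMA 4.1.** *Let $0<\alpha\le1$, $0<\beta<1$, and $\mu:=1/(1-\beta)$. For large integers $j$, let $P_j\le j$ be nondecreasing, let $\Lambda_j\to\infty$, and put $U_j:=\Lambda_j+j-P_j$. Suppose that, for some constant $C$,*
$$\alpha\mu U_j\le P_j+C, \tag{4.1}$$
$$\Lambda_k\ge\mu U_j-i+P_i-C\quad\text{whenever } j<i<k\text{ and }P_i\ge P_j+2. \tag{4.2}$$
*Then $\sqrt\alpha+\sqrt\beta\le1$.*

**PROOF.** From (4.1) and $U_j\ge j-P_j$ we get $P_j\ge aj$ for some $a>0$ and all large $j$. Also $\Lambda_j\le U_j=O(j)$. Therefore
$$\theta:=\liminf_{k\to\infty}\Lambda_k/P_{k-1}<\infty .$$

We first show that $\theta>0$. Fix an integer $h\ge4/a$ and put $\pi_l:=P_{(l+1)h}-P_{lh}$. If $l$ is large, $\pi_l\ge2$, and $k>(l+1)h$, then (4.2) gives
$$\Lambda_k\ge\Lambda_{lh}+\pi_l+(\mu-1)U_{lh}-h-C\ge\Lambda_{lh}+\pi_l .$$
Iterate this separately over the even and the odd $l$ with $\pi_l\ge2$, and add the results. We obtain
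$$2\Lambda_k\ge P_{k-h}-2k/h-O(1)\ge ak/2-O(1),$$
so $\theta>0$.

Now let $k$ be large and take instead $h:=\lfloor\sqrt k\rfloor$. Let $i$ be the first of the indices $k-1,\ k-1-h,\ k-1-2h,\dots$ for which $P_i\ge P_{i-h}+2$. Every index $i'$ examined satisfies $i'\ge P_{i'}\ge P_{k-1}-2k/h\ge ak/2$, so $i$ exists. Let $j$ be the largest index not exceeding $i-h$ for which $P_j\le P_{j-1}+h$. At most $k/h$ indices are skipped, so $i-j=O(\sqrt k)$.

In the rest of the proof, inequalities between terms of the sequences hold up to $o(k)$. The choice of $i$ and $j$, the definition of $\theta$, and (4.2) give
$$P_j\le P_{k-1}\le j,\qquad U_j\ge j+(\theta-1)P_j,\qquad\Lambda_k\ge\mu U_j-j+P_{k-1}. \tag{4.3}$$
If $\theta\le1$, these relations imply
$$\Lambda_k\ge(\mu-1)j+(\mu(\theta-1)+1)P_{k-1}\ge\mu\theta P_{k-1}.$$
Then $\theta\ge\mu\theta$, which is impossible. Hence $\theta>1$.

Put $\eta:=1+\alpha-\beta-\alpha\theta<1$. By (4.1) and (4.3), $\alpha j\le\eta P_j$, so $\eta>0$ and
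$$\mu U_j\ge\mu j\Big(1+\frac{\alpha(\theta-1)}\eta\Big)=\frac j\eta,\qquad\Lambda_k\ge\Big(\frac1\eta-1\Big)j+P_{k-1}\ge\frac{P_{k-1}}\eta .$$
Thus $\theta\ge1/\eta$, which gives $1+\alpha-\beta\ge\alpha\theta+1/\theta\ge2\sqrt\alpha$. This means that $\beta\le(1-\sqrt\alpha)^2$. □

Our first main result is the following.

**THEOREM 4.2.** *Let Hypothesis 2.1 hold at $y\in\tilde Y_0$, and let $p$ be a subgradient of $W$ at $y$. Then $H(y,p)=0$ in each of the following cases:*

(i) *$\omega(r)=O(r)$;*

(ii) *$\int_0^1dr/\omega(r)=\infty$, and $p$ is of order $1+\alpha$ for some $\alpha\in(0,1]$;*

(iii) *$n=2$, $\omega(r)=C_\omega r^\beta$ with $0<\beta<1$, and $p$ is of order $1+\alpha$, where $0<\alpha\le1$ and $\sqrt\alpha+\sqrt\beta>1$.*

*If $y\in\tilde Y_0^-$, the same statements hold for supergradients.*

**PROOF.** Suppose that $H(y,p)\ne0$, so that Section 3 applies.

(i) Let $\omega(r)\le C_\omega r$, and let $s>0$ be a Lebesgue point of $x'$. For small $h$, take $T=s$, $A=[s-h,s]$, $w=0$, and $D=h(|x'(s)|+1)$. Then (3.3) is false, because $\nu(2D)=o(h)$. The only hypothesis of Lemma 3.1 that can fail is $C_*T\omega(D)\le|A|$. Hence
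$$|x'(s)|+1\ge\frac1{C_*C_\omega s}\quad\text{a.e.},$$
which contradicts the integrability of $x'$.

(ii) For large $k$, put
$$T=2^{-k},\qquad D_k=(T/4)^{1/\alpha},\qquad V_k=1+\frac4T\int_{T/2}^T|x'| .$$
We have $|x'|\le V_k$ on a subset of $[T/2,T]$ of measure at least $T/4$. Take $A$ in this subset with $|A|=D_k/V_k$, and take $w=0$. By Lemma 3.1, either $D_k/V_k<C_*T\omega(D_k)$ or $D_k/V_k\le4M(2D_k)^{1+\alpha}$. In both cases $D_k/\omega(D_k)\le C2^{-k}V_k$. The right-hand sides are summable, whereas the left-hand sides are not, since $\int_0^1dr/\omega(r)=\infty$.

(iii) *The shape of $G$.* By Corollary 3.2, $\operatorname{dist}(\cdot,R)$ is unbounded on $G$. So $G$ is unbounded and is not a strip, a half-plane, or the plane. In suitable linear coordinates, therefore,
$$R=\{v;\ v_1\ge0,\ -\kappa v_1\le v_2\le0\},\qquad\kappa\in\{0,1\},$$
and the sets $G\cap\{v_1\le V\}$ are compact. Write $x'(s)=(v_1(s),v_2(s))$ and put
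$$S_+:=\{s;\ v_1>0,\ v_2>0\},\qquad S_-:=\{s;\ v_1>0,\ v_2<-\kappa v_1\}.$$
By Corollary 3.2, $S_+\cup S_-$ has density one at $0$.

We claim that one of these two sets has density one. Put $w=(v_1,0)$ on $S_+$ and $w=(v_1,-\kappa v_1)$ on $S_-$. Then $\sigma(w)=0$, and $x'-w$ is vertical, with opposite signs on the two sets. We can therefore form $A$ from the whole of one of the sets $S_\pm\cap[0,T]$ and a part of the other so that $\int_A(x'-w)=0$.

For small $T$ and $|A|>0$, (3.3) is false. Lemma 3.1, with $D=T+\int_A|x'-w|\to0$, then gives $|A|=o(T)$. Thus the smaller of the two ratios $|S_\pm\cap[0,T]|/T$ tends to zero, and the claim follows by continuity in $T$. The change of coordinates $(v_1,v_2)\mapsto(v_1,-\kappa v_1-v_2)$ exchanges $S_+$ and $S_-$, so we may assume that $S_+$ has density one.

The function $f(V):=\max\{v_2;\ (V,v_2)\in G\}$ is concave and positive on $[0,\infty)$, and $f(V)/V$ decreases strictly to zero. Put
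$$V_j:=8^j,\qquad m_j:=f(V_j)/V_j,\qquad\rho_j:=V_j(m_j-m_{j+1})=f(V_j)-f(8V_j)/8 .$$
By concavity $\rho_j$ is nondecreasing, and $0<\rho_j\le V_j$ for large $j$.

Let $T_j$ be the least $T>0$ for which $|\{s\le T;\ v_1\le V_j\}|=T/2$. This set has density zero at $0$ for fixed $j$, and it fills $[0,T]$ as $j\to\infty$. Hence $T_j$ exists for large $j$, is nonincreasing, and tends to zero. Put
$$\ell_j:=T_jV_j,\qquad u_j:=T_j\rho_j,\qquad\mu:=1/(1-\beta).$$
Then $u_j\le\ell_j\le2\int_0^{T_j}|v_1|\to0$.

*A first variation.* Let $C_1$ be a constant to be chosen. For large $j$ we can take
$$A_1\subset\{s\in S_+;\ s\le T_j,\ v_1\le V_j\},\qquad|A_1|=C_1u_j^{\mu-1}T_j .$$
On $A_1$ put $w:=(v_1,\min\{v_2,m_{j+1}v_1\})$. Then $(V_{j+1}/v_1)w\in G$, so $\sigma(w)\le1/8$. The concave function $f(V)-m_{j+1}V$ equals $\rho_j$ at $V_j$ and $0$ at $8V_j$. Therefore $0\le v_2-w_2\le2\rho_j$ on $A_1$.

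Put $D:=C_2\rho_j|A_1|=C_1C_2u_j^\mu$. Here $C_2$ is fixed so that $D$ exceeds both $2|A_1|$ and the Euclidean length of the vector with coordinates $(0,4\rho_j|A_1|)$. Since $\beta\mu=\mu-1$ and $\beta<1$, we can then fix $C_1$ so large that $C_*T_j\omega(D)\le|A_1|$. Lemma 3.1 gives $D/(C_2\rho_j)\le4M(2D)^{1+\alpha}$, so
$$\rho_j\,u_j^{\alpha\mu}\ge{\rm const}>0. \tag{4.4}$$

*A second variation.* Let $j<i<k$ and $\rho_i\ge16\rho_j$. The set $E:=\{s\le T_k;\ v_1>V_k\}$ has measure $T_k/2$ and is disjoint from $A_1$. On $E$ put $w:=(v_1,m_iv_1)$. There $v_2\le m_{i+1}v_1$, so
$$\max\{1,\sigma(w)\}\le\frac{v_1}{V_i}\le\frac{w_2-v_2}{\rho_i},\qquad\int_E(w_2-v_2)\ge\frac{\rho_i\ell_k}{2V_i}.$$
Suppose that the last quantity is at least $2\rho_j|A_1|$. Then there is $A_2\subset E$ such that $\int_A(x'-w)=0$ for $A:=A_1\cup A_2$. Both $|A_2|$ and $\int_{A_2}\sigma(w)$ are at most $2\rho_j|A_1|/\rho_i\le|A_1|/8$. Lemma 3.1 applies with the same $T_j$ and $D$, and gives $|A|\le4\nu(|A|)$. This is false for large $j$. Hence
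$$\rho_i\ell_k/V_i\le4C_1u_j^\mu. \tag{4.5}$$

Finally, put $P_j:=\log_8\rho_j$ and $\Lambda_j:=-\log_8\ell_j$, so that $U_j=-\log_8u_j$. Relations (4.4) and (4.5) imply (4.1) and (4.2). Lemma 4.1 then contradicts the assumption $\sqrt\alpha+\sqrt\beta>1$.

The argument used only monotonicity and one arc from $y$ along which equality holds. If $y\in\tilde Y_0^-$, both are available for $-W$ and the time-reversed data $-F(x)$, $g_0(x,-v)$. The Hamiltonian of these data at $(y,-p)$ is $H(y,p)$. This proves the statement on supergradients. □

**REMARK 4.3.** Under the Lipschitz Hypothesis 3.2 of [11], statement (i) removes $H^\infty$ from [11, (6.25)-(6.27)] and the local boundedness assumption from [11, (6.28)]. It is related to the constancy of the Hamiltonian in the necessary conditions for unbounded inclusions (see [4, 10]). Those conditions concern almost every time along an extremal, whereas the difficulty here is at the initial time. Comparing an optimal trajectory with backward solutions by means of a subgradient is a standard device in sensitivity analysis (see, e.g., [3]).

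**5. Problems with a polygonal optimal trajectory.** The counterexamples use a running cost that grows with the distance from a prescribed curve. Penalties of this kind are familiar from constructions of singular minimizers, such as the one in [9].

Let $\omega$ be a modulus. For $j\ge j_0$, let $T_j>0$, let $r_j<1$ decrease to zero, and let $v_j\in\mathbb R^n$ be an unbounded sequence. Assume that
$$T_{j+1}\le T_j/10,\qquad\sum T_j|v_j|<1 .$$
Define $x(0)=0$ and $x'=v_j$ on $(T_{j+1},T_j)$. Put $\Gamma:=x([0,T_{j_0}])$ and $y_1:=x(T_{j_0})$. We consider the problem with the data
$$\begin{gathered}F(z)\equiv U:=\overline{\rm co}\big(\overline B_1\cup\{v_j;\ j\ge j_0\}\big),\qquad g_0(z,v)=1+\omega(\operatorname{dist}(z,\Gamma)),\\ Y_0=B_1\setminus\{y_1\},\qquad Y_1=\partial B_1\cup\{y_1\},\qquad g(y_1)=0,\qquad g=T_{j_0}\text{ on }\partial B_1 .\end{gathered} \tag{5.1}$$
It satisfies Hypothesis 2.1 with the modulus $\omega$. Put
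$$K:=\{q;\ \langle q,v\rangle\le1\ \ \forall v\in U\},\qquad E_j(q):=\int_0^{T_j}(1-\langle q,x'\rangle)\,ds .$$

**HYPOTHESIS 5.1.** (a) *For each $j\ge j_0$ there is $a_j\in K$ with $\langle a_j,v_j\rangle=1$, with $\langle a_j,v_i\rangle\ge0$ for $j_0\le i<j$, and with*
$$E_j(a_j)+|a_j|r_j\le\frac{T_j}{10},\qquad|a_j|r_{j-1}\le\langle a_j,v_{j-1}\rangle\frac{T_{j-1}}{10}\quad(\text{the latter for }j>j_0).$$

(b) *There is a nonnegative function $\nu(\rho)=o(\rho)$ with the following property. For each $J\ge j_0$ there are $q_{j_0},\dots,q_J\in K$, possibly depending on $J$, such that*
$$\langle q_j,v_j\rangle=\langle q_{j+1},v_j\rangle=1,\qquad|q_j-q_{j+1}|\,r_j\le T_j\omega(r_j)/4\qquad(j_0\le j<J), \tag{5.2}$$
$$E_J(q_J)+|q_J|\rho\le\begin{cases}\nu(\rho)+T_J\omega(r_J)/4&\text{if }0<\rho<r_J,\\ \nu(\rho)&\text{if }J>j_0\text{ and }r_J\le\rho<r_{J-1}.\end{cases} \tag{5.3}$$

**LEMMA 5.2.** *Under Hypothesis 5.1, the value function of (5.1) is Lipschitz on $Y_0$, the trajectory $x(\cdot)$ is optimal for $0$, and*
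$$W(0)-\nu(|z|)\le W(z)\le W(0)=T_{j_0}\quad\text{for small }z\ne0 .$$
*In particular, $DW(0)=0$ and $H(0,DW(0))=1$.*

**PROOF.** By (a), $\langle a_{j_0},y_1\rangle>0$, so $0\in Y_0$. Since $U$ is unbounded, $Y_1$ can be reached in arbitrarily short time, so $0\le W\le T_{j_0}$. Since $U\supset\overline B_1$ and $g_0$ is bounded, $W$ is Lipschitz.

It suffices to show that an admissible trajectory $z(\cdot)$ on $[0,\tau]$, with $\rho:=|z(0)|\in(0,r_{j_0})$ and $z(\tau)=y_1$, costs at least $T_{j_0}-\nu(\rho)$. Indeed, continuity then gives $W(0)=T_{j_0}$. It follows that $x(\cdot)$ does not meet $y_1$ before the time $T_{j_0}$, and that it is optimal.

Let $k$ be the index with $r_k\le\rho<r_{k-1}$. Starting from $\tau_{j_0}:=\tau$, we define decreasing times $\tau_j$ and, for $j>j_0$, numbers $s_j$ such that
$$T_{j-1}/5\le s_j\le T_{j-1},\qquad|z(\tau_j)-x(s_j)|\le r_{j-1}. \tag{5.4}$$
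Suppose that $\tau_j$ is defined. If $j=k$, we stop and put $J:=k$.

Otherwise let $\psi(\xi):=E_j(a_j)+\langle a_j,\xi\rangle$. Then
$$s\le\psi(x(s))\le s+E_j(a_j)\quad(s\le T_j),\qquad\psi(x(s))\ge T_j\quad(s\ge T_j). \tag{5.5}$$
Since $\rho<r_j$, we have $\psi(z(0))\le T_j/10$. We also have $\psi(z(\tau_j))\ge T_j$. This is clear for $j=j_0$, and for $j>j_0$ it follows from (a) and (5.4), because $s_j-T_j\ge T_{j-1}/10$.

Since $(\psi\circ z)'\le1$, there is a closed interval $I_j\subset[0,\tau_j]$ of length $T_j/3$ on which $T_j/3\le\psi(z)\le2T_j/3$. Let $d_j$ be the minimum of $\operatorname{dist}(z,\Gamma)$ on $I_j$. If $d_j>r_j$, we stop and put $J:=j$. If not, we choose $\tau_{j+1}\in I_j$ and $s_{j+1}$ with $|z(\tau_{j+1})-x(s_{j+1})|=d_j$. By (a) and (5.5), $T_j/5\le s_{j+1}<T_j$, so (5.4) holds for $j+1$.

Take the vectors $q_j$ given by (b) for this $J$, and put $\varphi_j(\xi):=E_j(q_j)+\langle q_j,\xi\rangle$. For $j<J$, both $\varphi_j$ and $\varphi_{j+1}$ take the value $s$ at $x(s)$ when $T_{j+1}\le s\le T_j$. From (5.2) and the concavity of $\omega$ we get
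$$|(\varphi_j-\varphi_{j+1})(z(\tau_{j+1}))|\le|q_j-q_{j+1}|\,d_j\le T_j\omega(d_j)/4 .$$
Integrate $(\varphi_j\circ z)'\le1$ over $[\tau_{j+1},\tau_j]$ for $j<J$, and over $[0,\tau_J]$ for $j=J$. Adding the results gives
$$\tau\ge T_{j_0}-E_J(q_J)-|q_J|\rho-\frac14\sum_{j<J}T_j\omega(d_j). \tag{5.6}$$

The sets $I_j\setminus\bigcup_{i>j}I_i$ are disjoint and have measure at least $T_j/4$. Therefore
$$\int_0^\tau\omega(\operatorname{dist}(z,\Gamma))\,dt\ge\frac14\sum_{j<J}T_j\omega(d_j),$$
and if $J<k$ we may add $T_J\omega(r_J)/4$ to the right-hand side. Together with (5.6) and (5.3), this gives the required bound. □

**6. The counterexamples.** For $n\ge2$ and $0<\alpha\le1$, put
$$\beta_n(\alpha):=1+\alpha-n\Big(\frac\alpha{n-1}\Big)^{(n-1)/n}=1+\alpha-\min_{\lambda\ge1}(\alpha\lambda+\lambda^{1-n}).$$
The minimum is attained only at $\lambda=((n-1)/\alpha)^{1/n}$. Thus $0<\beta_n(\alpha)<1$, except that $\beta_2(1)=0$. Note that $\beta_2(\alpha)=(1-\sqrt\alpha)^2$. Our second main result is the following.

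**THEOREM 6.1.** *In each of the following cases there is a problem of the form (5.1) in $\mathbb R^n$, with the modulus $\omega$, for which $0\in\tilde Y_0$, the value function is Lipschitz and is differentiable at $0$, and $H(0,DW(0))=1$:*

(i) *$n\ge2$, and $\omega(r)/r\to\infty$ as $r\to0$;*

(ii) *$n\ge2$, $0<\alpha\le1$, and $\omega(r)=r^\beta$ with $0<\beta\le\beta_n(\alpha)$;*

(iii) *$\omega(r)=r^\beta$ with $0<\beta<1$, and either $n\ge5$ and $0<\alpha\le1$, or $n=4$ and $0<\alpha<1$.*

*In cases* (ii) *and* (iii), *moreover, $|W(z)-W(0)|\le2|z|^{1+\alpha}$ near $0$.*

**PROOF.** We verify Hypothesis 5.1, always taking $j_0$ sufficiently large.

*The construction for* (i) *and* (ii). For $l\ge1$, let $f_l\in\mathbb R\times\mathbb R^{n-1}$ have first component $-l$, and let its second component be the standard basis vector indexed by $l$ modulo $n-1$. The function $l\mapsto\lceil(i-l)/(n-1)\rceil+l/(n-1)$ has period $n-1$. Hence there are vectors $e_i\in\mathbb R^n$ with $|e_i|\le Ci$ and
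$$\langle e_i,f_l\rangle=\Big\lceil\frac{i-l}{n-1}\Big\rceil .$$
This integer is positive for $l<i$, zero for $i\le l\le i+n-2$, and negative for larger $l$.

Given a sequence $Q_j$ decreasing to zero, define
$$v_j:=\sum_{l=1}^j\frac{C(l+1)}{Q_{l+1}}f_l,\qquad q_i:=\frac{e_i}{\langle e_i,v_{i-1}\rangle}\quad(i\ge2).$$
Then $|q_i|\le Q_i$ and $|v_j|\le C'j^3/Q_{j+1}$. As a function of $j$,
$$\langle q_i,v_j\rangle\ \text{ is }\begin{cases}\text{positive and increasing}&\text{for }j\le i-1,\\ \text{equal to }1&\text{for }i-1\le j\le i+n-2,\\ \text{decreasing}&\text{for }j\ge i+n-2.\end{cases} \tag{6.1}$$
In particular, the $v_j$ are unbounded, and $q_i\in K$ for large $i$.

Put $T_j:=8Q_jr_j/\omega(r_j)$, and suppose that, for large $j$,
$$Q_{j+1}\le Q_j/10,\qquad r_{j+1}\le r_j/2,\qquad j^4T_j/Q_{j+1}\le r_{j-n+1}. \tag{6.2}$$
Then $T_{j+1}\le T_j/10$ and $\sum T_j|v_j|<\infty$. Since $1-\langle q_j,v_i\rangle=\langle q_j,v_j-v_i\rangle$, relations (6.1) and (6.2) give, for large $j$,
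$$E_j(q_j)\le\sum_{i\ge j}T_i(1-\langle q_j,v_i\rangle)\le2C'Q_j\sum_{i\ge j+n-1}\frac{r_{i-n+1}}i\le Q_jr_j. \tag{6.3}$$
Because $2Q_jr_j=T_j\omega(r_j)/4$, condition (a) holds with $a_j=q_j$. For the same reason, condition (b) holds with these $q_j$ for every $J$, and with
$$\nu(\rho):=2Q_J\,\rho\quad\text{for }r_J\le\rho<r_{J-1}.$$
It remains to arrange (6.2).

(i) Take $Q_j=10^{-j}$. Choose $r_j\le r_{j-1}/2$ recursively, so small that $80j^4r_j/\omega(r_j)\le r_{j-1}$.

(ii) Put $\lambda:=((n-1)/\alpha)^{1/n}$, which exceeds $1$ because $\beta_n(\alpha)>0$. For large $j$, take $r_j=\exp(j-\lambda^j)$ and $Q_j=r_j^\alpha$. Then $T_j=8r_j^{1+\alpha-\beta}$ and
$$\log\frac{T_j}{Q_{j+1}r_{j-n+1}}=-(\beta_n(\alpha)-\beta)\lambda^j-\beta j+O(1).$$
So (6.2) holds. Moreover, $\nu(\rho)\le2\rho^{1+\alpha}$.

(iii) We add two very fast coordinates to the construction in (ii). Use that construction in $\mathbb R^{n-2}$, with the exponent $\bar\beta:=\beta_{n-2}(\alpha)>0$, and denote its objects by $\bar v_m,\bar q_m,\bar r_m,\bar T_m$. For $2\delta:=\bar\beta/(1+\alpha-\bar\beta)$ we have
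$$\bar r_m^{1+\alpha}\le\bar T_m^{1+2\delta}.$$
Put $N:=40^{1/(1-\beta)}$, and choose $Z\ge N^2$ with $Z^\delta\ge N$. Define
$$T_j:=(20Z)^{-j},\qquad r_j:=N^{-j},\qquad v_j:=(Z^j,\ jZ^j,\ \bar v_{m(j)}),$$
where $m(j)$ is the largest $m$ with $T_j\le\bar T_m$. Then $\omega(r_j)\ge T_j^\delta$ and $T_j\le r_j^2$. The component $\bar v_m$ is used only before the time $\bar T_m$, so $\sum T_j|v_j|<\infty$. Since $\bar T_{m+1}/\bar T_m\to0$, we have $m(j)-m(j-1)\in\{0,1\}$ for large $j$.

To verify (a), take $a_j:=Z^{-j}(j+1,-1,0)$. Then $\langle a_j,v_k\rangle=Z^{k-j}(j+1-k)$. This is at most $1$, equals $1$ for $k=j$, and is positive for $k<j$. The remaining conditions follow from
$$E_j(a_j)\le T_j\sum_{h\ge1}h\,20^{-h}<\frac{T_j}{18},\qquad|a_j|r_{j-1}=o(T_j),\qquad\langle a_j,v_{j-1}\rangle T_{j-1}=40\,T_j .$$

To verify (b), fix $J$ and put
$$m:=m(J-1)+1,\qquad S_k:=1-\langle\bar q_m,\bar v_{m(k)}\rangle\ge0 .$$
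By (6.1), $S_k$ is nonincreasing and at most $1$ for $k\le J$, and $S_{J-1}=S_J=0$. The sequence $Z^{-k}S_k$, $k\le J$, is convex, since its terms are nonnegative and each is at least twice the next.

For $j\le J$, choose $p_j\in\mathbb R^2$ so that the affine function $k\mapsto\langle p_j,(1,k)\rangle$ agrees with $Z^{-k}S_k$ at $k=j-1$ and $k=j$. By convexity, this function is at most $Z^{-k}S_k$ for $k\le J$. It is nonincreasing, hence nonpositive for $k\ge J$. Therefore $q_j:=(p_j,\bar q_m)$ satisfies
$$\langle q_j,v_k\rangle=Z^k\langle p_j,(1,k)\rangle+1-S_k\le1$$
for all $k$, with equality at $k=j-1$ and $k=j$.

Also $|p_j|\le(j+2)Z^{1-j}$, whereas $T_j\omega(r_j)/r_j=2^jZ^{-j}$. So $q_j\in K$ and (5.2) holds, for a choice of $j_0$ that does not depend on $J$.

Finally, $p_J=0$. The bound on the sum in (6.3), applied to the barred objects, gives $E_J(q_J)\le\bar r_m^{1+\alpha}$. Moreover, $|q_J|\rho\le\bar r_m^\alpha\rho\le\bar r_m^{1+\alpha}+\rho^{1+\alpha}$. Since $\bar T_m<T_{J-1}=20ZT_J$, we obtain
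$$E_J(q_J)+|q_J|\rho\le2(20ZT_J)^{1+2\delta}+\rho^{1+\alpha}\le\frac{T_J\omega(r_J)}4+\rho^{1+\alpha}.$$
If $r_J\le\rho<1$, then $T_J\omega(r_J)\le r_J^2\le\rho^{1+\alpha}$. Thus (5.3) holds with $\nu(\rho)=2\rho^{1+\alpha}$.

In all three cases, Lemma 5.2 completes the proof. □

Theorems 4.2 and 6.1 together give the following exact statements.

**COROLLARY 6.2.** *Consider the class of all problems in $\mathbb R^n$ that satisfy Hypothesis 2.1, with a given modulus $\omega$, at a point $y\in\tilde Y_0$. Let $0<\alpha\le1$ and $0<\beta<1$.*

(i) *If $n\ge2$, then (1.2) holds for all subgradients, throughout the class, if and only if $\omega(r)=O(r)$.*

(ii) *If $n=2$ and $\omega(r)=r^\beta$, then (1.2) holds for all subgradients of order $1+\alpha$, throughout the class, if and only if $\sqrt\alpha+\sqrt\beta>1$.*

(iii) *If $n\ge5$ and $\omega(r)=r^\beta$, then (1.2) fails for a proximal subgradient in some problem of the class.*

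**REMARK 6.3.** The problems (5.1) have a constant convex velocity set and a continuous running cost bounded below by $1$. They show that the second inequality in [11, (6.24)] does not follow from Hausdorff continuity alone. They are consistent with (1.1), because $H^\infty(0,0)=0$.

We have proved the failure of (1.2) at a single point, and the estimate of order $1+\alpha$ also refers to that point only. We do not claim that $W$ is of class $C^{1,\alpha}$ in a neighborhood.

Since $\beta_3(1)=2-3\cdot2^{-2/3}\approx0.11$, Theorem 4.2(iii) is already false in $\mathbb R^3$. For Hölder data, subgradients of order $1+\alpha$, and $n\ge2$, two ranges remain undecided: $n=3$ with $\beta_3(\alpha)<\beta<1$, and $n=4$ with $\alpha=1$ and $\beta_4(1)<\beta<1$.
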